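# On Gumbel copulas as basis elements for extremal dependence structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme value copulas can be estimated by projecting a nonparametric estimator on combinations of fixed basis elements. We determine what can be reached when all basis elements are bivariate Gumbel copulas. Affine combinations with parameters $\alpha_1,\alpha_2,\ldots$ approximate every symmetric Pickands dependence function if and only if $\sum\alpha_i=\infty$. Density fails if the combinations must themselves be dependence functions, even when all parameters are available. A symmetric dependence function is a limit of such combinations if and only if an explicit linear transform of it is divisible by $(1-2^{1-z})\zeta(z)$ in the half-plane $\operatorname{Re}z>0$, where $\zeta$ is the Riemann zeta function. Consequences are derived for spectral measures and for least squares estimation.

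## 1 Introduction

Beran and Mainik [2] model extremal dependence by convex combinations of a few spectral measures, and estimate the weights by least squares. One of their motives is that Archimedean models lead to only one family of extreme value copulas, the Gumbel family (cf. [7]). This suggests applying their construction to that family. Which dependence structures can be reached if every basis element is a Gumbel copula?

We answer this question in the bivariate case. The basis elements are the Pickands dependence functions
$$A_\alpha(t)=\big(t^{1/\alpha}+(1-t)^{1/\alpha}\big)^\alpha\quad(0<\alpha\le1),\qquad A_0(t)=\max(t,1-t),$$
so only symmetric functions can be approximated. The explicit least squares formula in [2] does not restrict the signs of the weights, and a combination with negative weights may or may not define a copula. There are therefore three sets to describe.

If all real weights with sum one are allowed, a Müntz condition decides: $A_{\alpha_1},A_{\alpha_2},\ldots$ generate every symmetric dependence function if and only if $\sum\alpha_i=\infty$ (Theorem 4).

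Our main result concerns the combinations that define copulas. We construct a transform $A\mapsto Z_A$ with
$$Z_{A_\alpha}(z)=\alpha^z\eta(z),\qquad \eta(z)=(1-2^{1-z})\zeta(z).$$
A symmetric dependence function $A$ is a limit of such combinations if and only if $Z_A/\eta$ has no pole in $\operatorname{Re}z>0$ (Theorem 5). Thus each zero of $\eta$ in this half-plane imposes a linear constraint on the spectral measure, and there is no other obstruction. No smoothness of $A$ and no hypothesis on the zeros is assumed.

For nonnegative weights, the same transform reduces the question to the Hausdorff moment problem (Corollary 6).

Known dense classes include discrete spectral measures [8], polynomial dependence functions [9], and generalized logistic models [6], whose weights vary with the coordinate. Convex mixtures of bivariate Hüsler–Reiss models and their identifiability are studied in [5]. Linear independence of the $q$-norms of different vectors, as functions of $q$, is proved in [10]. We know of no earlier description of any of the three sets above.

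The role of $\zeta$ in completeness problems for the dilates of one function is classical; see Nyman [11], Beurling [3] and Salem [12]. Salem's criterion for the Riemann hypothesis uses the kernel $1/(e^x+1)$, which arises from the Gumbel family as $\alpha\to0$. We borrow the use of Mellin transforms from this literature. The additional difficulties are that the Gumbel family is not invariant under dilations and that convexity has to be preserved.

Section 2 fixes notation. The models and the transform are constructed in section 3. The approximation theorems and their consequences are proved in section 4. Section 5 contains examples, and section 6 lists open problems.

## 2 Basic definitions

A bivariate extreme value copula has the form $\exp(-\ell(-\log u_1,-\log u_2))$, where
$$\ell(x_1,x_2)=\int_{[0,1]}\max\big(wx_1,(1-w)x_2\big)\,d\Psi(w)$$
and the spectral measure satisfies $\int w\,d\Psi=\int(1-w)\,d\Psi=1$. The Pickands dependence functions $A(t)=\ell(t,1-t)$ are exactly the convex functions with $\max(t,1-t)\le A(t)\le1$. Let $\mathcal A$ be the set of those with $A(t)=A(1-t)$. It is compact in the uniform norm.

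For any continuous symmetric $A$ with $A(0)=1$, define $\ell$ by homogeneity and put
$$B(s)=\ell(1,e^{-s})-1\qquad(s\ge0).$$
The map $A\mapsto B$ is an affine homeomorphism onto $C_0[0,\infty)$. We have $A\in\mathcal A$ if and only if $B(s)=\int_s^\infty b$ for a right-continuous function $b$ such that
$$e^sb(s)\ \text{is nonnegative and nonincreasing},\qquad 2b(0)-B(0)\le1.\tag{1}$$
Indeed, $e^sb(s)$ is the left derivative of $x\mapsto\ell(1,x)$ at $e^{-s}$. Since $\ell(1,x)=x\ell(1,1/x)$, the last inequality expresses convexity at $x=1$. For $A\in\mathcal A$,
$$e^sb(s)=\int_{[0,\,1/(1+e^s))}(1-w)\,d\Psi(w)\le1.\tag{2}$$
By convexity, uniform convergence in $\mathcal A$ implies convergence of $b$ almost everywhere.

For the Gumbel family we write $B_\alpha$ and $b_\alpha$. Then $b_0=0$, and for $\alpha>0$ we have $B_\alpha(s)=(1+e^{-s/\alpha})^\alpha-1$ and
$$b_\alpha(s)=e^{-s/\alpha}(1+e^{-s/\alpha})^{\alpha-1}=\sum_{k\ge1}(-1)^{k-1}\pi_k(\alpha)e^{-ks/\alpha}.\tag{3}$$
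Here $\pi_k(\alpha)=\prod_{1\le j<k}(1-\alpha/j)=\sum_n\pi_{k,n}\alpha^n$, so that
$$\sum_n|\pi_{k,n}|=\pi_k(-1)=k,\qquad\sum_n2^n|\pi_{k,n}|=\pi_k(-2)\le k^2.\tag{4}$$
Differentiation gives, for $q\ge1$,
$$-b_{1/q}'(s)-b_{1/q}(s)=(q-1)e^{-qs}(1+e^{-qs})^{1/q-2}\ge\tfrac14(q-1)e^{-qs}.\tag{5}$$

Throughout, $z=\sigma+i\tau$, and $c,C$ denote positive constants. The function $\eta(z)=\sum(-1)^{k-1}k^{-z}$ extends to an entire function. Its zeros in $\sigma>0$ are the nontrivial zeros of $\zeta$, which lie in $0<\sigma<1$, and the points
$$\rho_k=1+2\pi ik/\log2\qquad(k\in\mathbb Z,\ k\neq0).$$
We use the following classical bounds [13, sections 5.1, 3.11 and 9.7].

- **(Z1)** For $\sigma_0<0$, $\eta(z)=O((1+|\tau|)^{1/2-\sigma_0})$ uniformly in $\sigma\ge\sigma_0$. Moreover, $\eta(z)=O((1+|\tau|)^{1/4})$ uniformly in $\sigma\ge3/4$.
- **(Z2)** For small $c$, $1/\zeta(z)=O(\log(|\tau|+2))$ in the region $\sigma\ge1-c/\log(|\tau|+2)$. By the functional equation, $1/\zeta$ is bounded on $\sigma=0$.
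- **(Z3)** There are $T_j\to\infty$ with $|\zeta(\sigma\pm iT_j)|\ge T_j^{-C}$ for $-1\le\sigma\le2$.

## 3 Gumbel models: construction and a transform

### 3.1 Models and estimation

A *Gumbel combination* is a finite sum $\sum\theta_iA_{\alpha_i}$ with $\alpha_i\in[0,1]$, $\theta_i\in\mathbb R$ and $\sum\theta_i=1$. It is *proper* if it belongs to $\mathcal A$. Equivalently, the product of the corresponding Gumbel copulas raised to the powers $\theta_i$ is a copula. Let $\mathcal P\subset\mathcal A$ be the uniform closure of the proper combinations.

Let $M$ be a probability measure with support $[0,1]$, and let $\widehat A_n$ be a nonparametric estimator of $A$. Given distinct $\alpha_1,\ldots,\alpha_p\in(0,1]$, put $h_j=A_{\alpha_j}-A_{\alpha_p}$ for $j<p$. The estimator of [2] is
$$\hat\theta=S^{-1}\mathbf r,\qquad S_{ij}=\int h_ih_j\,dM,\qquad r_j=\int h_j(\widehat A_n-A_{\alpha_p})\,dM.$$
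The matrix $S$ is invertible, because the $b_{\alpha_i}$ decay at different exponential rates. The fitted function $\widetilde A_n=A_{\alpha_p}+\sum\hat\theta_jh_j$ is the orthogonal projection of $\widehat A_n$ in $L^2(M)$ on the affine hull of the basis.

### 3.2 The transform

For $\sigma>0$ and $n\ge0$ let
$$E_n(z)=\frac1{n!\,\Gamma(z)}\int_0^\infty x^{z-1}\,\frac{\log^n(1+e^{-x})}{e^x+1}\,dx.$$
Then $E_0=\eta$. By (3), $E_n(z)=\sum_k(-1)^{k-1}\pi_{k,n}k^{-z}$ for $\sigma>2$, and
$$\frac1{\Gamma(z)}\int_0^\infty s^{z-1}b_\alpha(s)\,ds=\alpha^z\sum_{n\ge0}E_n(z)\alpha^n\qquad(\sigma>0).\tag{6}$$
For a family of dilates, only the term $n=0$ would be present. To remove the other terms, define $a_0=1$ and $a_1,a_2,\ldots$ recursively by
$$\sum_{n=0}^Na_n(z)E_{N-n}(z+n)=0\qquad(N\ge1).\tag{7}$$
The coefficient of $a_N$ is $\eta(z+N)\ne0$, so the $a_n$ are holomorphic in $\sigma>0$. Put
$$Z_A(z)=\int_0^\infty\Big(\sum_{n\ge0}\frac{a_n(z)}{\Gamma(z+n)}\,s^{z+n-1}\Big)b(s)\,ds.\tag{8}$$

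**Lemma 1.** *For every $r>1$, $a_n(z)=O(r^{-n})$ locally uniformly in $\sigma>0$. For $A\in\mathcal A$, the function $Z_A$ is holomorphic in $\sigma>0$, and uniform convergence in $\mathcal A$ implies locally uniform convergence of $Z_A$. Moreover, $Z_{A_\alpha}(z)=\alpha^z\eta(z)$ for $0\le\alpha\le1$.*

*Proof.* Let $z$ range over a compact subset of $\sigma>0$. The ratio $\Gamma(\sigma+n)/|\Gamma(z+n)|$ is nonincreasing in $n$, hence bounded. Since $\log(1+e^{-x})\le e^{-x}$, this gives
$$|E_j(z+n)|\le\frac C{j!\,(j+1)^n}.$$
Also $|\eta(z+N)|\ge c$ for $N\ge1$. By (7),
$$r^N|a_N|\le C\Big(\max_{n<N}r^n|a_n|\Big)\sum_{j=1}^N\frac{r^j}{j!\,(j+1)^{N-j}}.$$
The last sum tends to zero by dominated convergence, so $r^N|a_N|$ is bounded.

As $0\le b\le e^{-s}$, the series and integral in (8) converge absolutely, with bound $C\sum|a_n|$. Holomorphy and continuity in $A$ follow by dominated convergence. Finally, insert (6) into (8) and collect powers of $\alpha$. By (7), only $\alpha^z\eta(z)$ remains. ∎

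### 3.3 Auxiliary estimates

For a function $f$ on $(0,\infty)$ write
$$f^*(z)=\int_0^\infty s^zf(s)\,ds,\qquad If(s)=\int_s^\infty f,\qquad\vartheta f(s)=sf'(s).$$
The inversion formula is $f(s)=(2\pi i)^{-1}\int f^*(z)s^{-z-1}dz$ along a vertical line. For continuous $f$ with $|f(s)|\le C(1+s^{-2})e^{-s}$, define
$$Kf(s)=\sum_{k\ge1}(-1)^{k-1}k\,\big(\pi_k(I)f\big)(ks).$$
The series converges by (4). The value $Kf(s)$ depends only on the restriction of $f$ to $[s,\infty)$. By (3), $K$ maps $qe^{-qs}$ to $-b'_{1/q}$. Termwise integration gives, for $\sigma\ge4$,
$$(Kf)^*=\sum_{n\ge0}E_n\cdot(I^nf)^*=\eta f^*+Rf^*,\qquad RU(z):=\sum_{n\ge1}\frac{E_n(z)U(z+n)}{(z+1)_n},\tag{9}$$
where $(z+1)_n=(z+1)\cdots(z+n)$. The size of $R$ is measured by
$$\Lambda(z)=\sum_{n\ge1}\frac{n\,|E_n(z)|\,\Gamma(\sigma+n+1)}{|(z+1)_n|}.$$

**Lemma 2.** *(a) The $E_n$ extend to entire functions, and $|E_n(z)|\le C2^{-n}(1+|\tau|)^5$ for $\sigma\ge-2$.*

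*(b) We have*
$$\Lambda(z)\le C\begin{cases}(1+|\tau|)^{-1/4},&-1/8\le\sigma\le5,\\(1+|\tau|)^{-3/4},&\sigma=1,\\2^{-\sigma}\Gamma(\sigma+2)(1+|\tau|)^{-1},&\sigma\ge4.\end{cases}$$

*(c) Let $1<a<2$ and $\|f\|_{(a)}=\max_{0\le j\le7}\sup_se^{as}|\vartheta^jf(s)|$. Then $|Kf(s)|\le C\|f\|_{(a)}e^{-as}$ for all $s>0$.*

*Proof.* (a) We have $\pi_k(\alpha)=\Gamma(k-\alpha)/(\Gamma(k)\Gamma(1-\alpha))$. For every $J$, Stirling's series gives
$$\pi_k(\alpha)=\sum_{0\le j<J}c_j(\alpha)k^{-\alpha-j}+O(k^{2-J})$$
uniformly in $|\alpha|\le2$, with entire functions $c_j$. Hence
$$\sum_nE_n(z)\alpha^n=\sum_{0\le j<J}c_j(\alpha)\eta(z+\alpha+j)+O(1),\tag{10}$$
where the remainder is holomorphic and bounded for $\sigma\ge4-J$. Now apply (Z1) and Cauchy's estimate on $|\alpha|=2$.

(b) Let $-1/8\le\sigma\le5$. For $n\ge6$ we have $\Gamma(\sigma+n+1)/|(z+1)_n|\le C(1+|\tau|)^{-6}$. By (a), these terms contribute $O((1+|\tau|)^{-1})$ to $\Lambda$.

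For $1\le n\le5$, apply Cauchy's estimate to (10) on $|\alpha|=1/16$. By (Z1), $E_n(z)=O((1+|\tau|)^{3/4})$, and the exponent improves to $1/4$ when $\sigma=1$. Division by $|z+1|$ yields the first two bounds.

For $\sigma\ge4$, (4) gives $\sum_nn|E_n(z)|\le\sum_{k\ge2}k^{2-\sigma}\le C2^{-\sigma}$. Together with $\Gamma(\sigma+n+1)/|(z+1)_n|\le\Gamma(\sigma+2)/|z+1|$, this proves the third bound.

(c) Let $\|f\|_{(a)}=1$. Then $|I^nf(s)|\le e^{-as}$, so $|Kf(s)|\le\sum_kk^2e^{-aks}$. This settles $s\ge1$.

For $s\le1$, define $H_n$ by $H_n^*(z)=E_n(z)(z+3)^{-7}$. By (a), the inversion formula can be used on any line $\sigma\ge-2$. The lines $\sigma=-2$ and $\sigma=0$ give $|H_n(x)|\le C2^{-n}\min(x,1/x)$. Comparing transforms with (9), we obtain
$$Kf(s)=\sum_{n\ge0}\int_0^\infty H_n(x)\,\big((2-\vartheta)^7I^nf\big)(s/x)\,\frac{dx}x.$$
For $j\le7$, the function $s^j(I^nf)^{(j)}$ equals $\pm s^jI^{n-j}f$ if $j\le n$, and $\pm s^jf^{(j-n)}$ otherwise. These functions are bounded uniformly in $n$, and therefore so is $(2-\vartheta)^7I^nf$. Hence $|Kf|\le C$. ∎

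**Lemma 3.** *Let $A\in\mathcal A$, and put*
$$W(z)=-\int_{(0,\infty)}s^z\,db(s),\qquad U(z)=\Gamma(z+1)\frac{Z_A(z)}{\eta(z)}.$$

*(a) For $\sigma>0$,*
$$\eta U=W-RU.\tag{11}$$
*For each $\varepsilon>0$, $|U(z)|\le C\,\Gamma(\sigma+1)$ on $\sigma\ge1+\varepsilon$. On $\sigma>4$, equation (11) has no other holomorphic solution with such a bound.*

*(b) If $U$ has no pole in $\sigma>0$, then it extends continuously to $\sigma\ge0$, and $|U(z)|\le C\,\Gamma(\sigma+1)$ there.*

*Proof.* (a) The measure $-db$ is positive, and $W(z)=z\int s^{z-1}b(s)\,ds$ for $\sigma>0$. So $W$ is continuous on $\sigma\ge0$, with $|W(z)|\le W(\sigma)\le\Gamma(\sigma+1)$.

Consider the holomorphic functions on $\sigma>4$ with finite norm $\sup|V(z)|/\Gamma(\sigma+1)$. By (4), the operator $V\mapsto(\eta-1)V+RV$ has norm at most $\sum_{k\ge2}k^{-3}<1$. Hence (11) has exactly one solution $V$ in this space. It satisfies
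$$\sum_{j\ge0}E_j(z)\frac{V(z+j)}{\Gamma(z+j+1)}=\frac1{\Gamma(z)}\int_0^\infty s^{z-1}b(s)\,ds.$$
Replace $z$ by $z+n$, multiply by $a_n(z)$ and sum over $n$. The double series converges absolutely by the estimates in the proof of Lemma 1. By (7) we get $\eta(z)V(z)/\Gamma(z+1)=Z_A(z)$, that is, $V=U$.

The function $U$ is holomorphic in $\sigma>1$, so $RU$ is holomorphic in $\sigma>0$, and (11) extends to that half-plane. Since $1/\eta$ is bounded on $\sigma\ge1+\varepsilon$, the bound on $U$ follows from (11) and Lemma 2(b), moving to the left one unit at a time.

(b) Put $Y=W-RU$, so that $Y/\zeta=(1-2^{1-z})U$. By (a) and Lemma 2(b), $Y$ is bounded on $1/2\le\sigma\le5$. Apply (Z2), and use the maximum principle for $U$ on circles of radius $c/\log(|k|+2)$ about the points $1+2\pi ik/\log2$. This gives
$$U(z)=O\big(\log^2(|\tau|+2)\big)\qquad(1\le\sigma\le5).$$
A second application of Lemma 2(b) shows that $Y$ is bounded and continuous on $0\le\sigma\le5$.

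Thus $Y/\zeta$ is holomorphic in $0<\sigma<2$ and continuous on the closed strip. It is bounded on both edges by (Z2), and is $O(T_j^C)$ on the segments $\tau=\pm T_j$ by (Z3). By the Phragmén–Lindelöf principle it is bounded in the strip. The maximum principle on circles of radius $1/2$ about the zeros of $1-2^{1-z}$ shows that $U$ is bounded there too. ∎

## 4 Approximation results

We first allow all Gumbel combinations.

**Theorem 4.** *Let $\alpha_1,\alpha_2,\ldots\in(0,1]$ be distinct. Every $A\in\mathcal A$ is a uniform limit of affine combinations of the $A_{\alpha_i}$ if and only if $\sum_i\alpha_i=\infty$.*

*Proof. Sufficiency.* Let $\nu$ be a finite signed measure on $[0,\infty)$ such that $\int B_{\alpha_i}d\nu$ does not depend on $i$. By the Hahn–Banach theorem, it suffices to show that $\nu=0$.

The first step is the usual one for Müntz's theorem [1]. The function $q\mapsto\int((1+e^{-qs})^{1/q}-1)\,d\nu(s)$ is holomorphic and bounded in $\operatorname{Re}q>1/2$. The points $1/\alpha_i$ violate the Blaschke condition, so the function is constant. It tends to zero as $q\to\infty$. Hence
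$$\int B_\alpha\,d\nu=0\qquad(0<\alpha\le1).\tag{12}$$

For $\alpha>0$ put
$$f(\alpha)=\int e^{-s/\alpha}d\nu(s),\qquad L(\alpha)=\int\log(1+e^{-s/\alpha})\,d\nu(s).$$
For $\alpha\le1$ we have $|B_\alpha(s)/\alpha-\log(1+e^{-s/\alpha})|\le\alpha$. So (12) gives $L(\alpha)=O(\alpha)$. In particular $\nu(\{0\})=0$ and $f(0+)=0$. We claim that also $f(\alpha)=O(\alpha)$.

For $x\in\mathbb R$ let
$$g(x)=L(e^x)-L(e^x/2),\qquad g_0(x)=f(e^x)-f(e^x/2).$$
Both functions are convolutions of integrable kernels with the image of $\nu$ under the logarithm. The Fourier transforms of the kernels are $(1-2^{-i\tau})\Gamma(i\tau)\eta(1+i\tau)$ and $(1-2^{-i\tau})\Gamma(i\tau)$. Thus
$$\hat g(\tau)=\eta(1+i\tau)\hat g_0(\tau),\qquad|g(x)|\le C\min(1,e^x).$$

Write $1/\eta(z)=\sum d_mm^{-z}$ for $\sigma>1$. For $0<\delta\le1$,
$$\sum_m|d_m|m^{-1-\delta}\le\frac{\zeta(1+\delta)}{1-2^{-\delta}}\le C\delta^{-2}.$$
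The function $g_1(x)=\sum_md_mm^{-1}g(x-\log m)$ therefore satisfies $|g_1(x)|\le C\delta^{-2}e^{\delta x}$ for all such $\delta$. It follows that $|g_1(x)|\le C\min(e^x,1+x^2)$.

For $0<\delta<1$, the Fourier transform of $e^{-\delta x}g_1$ is that of $e^{-\delta x}g$ divided by $\eta(1+\delta+i\tau)$. Letting $\delta\to0$, we see that the tempered distribution $\hat g_1-\hat g_0$ is supported on the discrete zero set of $\eta(1+i\tau)$.

Convolve $g_1-g_0$ with a Schwartz function whose compactly supported Fourier transform isolates one zero $\tau_0$. The result is $e^{i\tau_0x}$ times a polynomial. It tends to zero as $x\to-\infty$, because $g_1-g_0$ does, and so it vanishes. Hence $g_0=g_1=O(e^x)$. Summing over $\alpha,\alpha/2,\alpha/4,\ldots$ proves the claim.

Finally, expanding (12) gives
$$\sum_{k\ge1}(-1)^{k-1}\pi_k(\alpha)k^{-1}f(\alpha/k)=0,$$
where $\pi_1=1$ and $0\le\pi_k(\alpha)\le1$. The finite number $m=\sup_{0<\alpha\le1}|f(\alpha)|/\alpha$ thus satisfies $m\le(\zeta(2)-1)m$. Hence $m=0$, and $\nu=0$ by uniqueness of Laplace transforms.

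*Necessity.* Suppose that $\sum\alpha_i<\infty$, and put $q_i=1/\alpha_i$. We use the bounded Bernstein inequality for Müntz spaces ([4, section 4.2], [1, section 3]). It states that, if $q_i\ge1$, $\sum1/q_i<\infty$ and $0<x_0<1$, then
$$\sup_{[0,x_0]}|Q'|\le C\sup_{[0,1]}|Q|\qquad\text{for all }Q\in\operatorname{span}\{x^{q_i}\}.$$
Substitute $x=e^{s_0-s}$. For $u\in\operatorname{span}\{e^{-q_is}\}$ and $m=\sup_{s\ge s_0}|u(s)|$ we obtain
$$|u(s)|+|u'(s)|\le Cme^{s_0-s}\qquad(s\ge s_0+1),$$
with $C$ independent of $u$ and $s_0$.

Let $P=\sum\theta_iB_{\alpha_i}$ be a finite sum and take $u=\sum\theta_i\alpha_ie^{-q_is}$. By (3),
$$P(s)=u(s)+\sum_{k\ge2}(-1)^{k-1}k^{-1}\big(\pi_k(I)u\big)(ks).$$
For $s\ge s_0\ge1$, (4) bounds the last sum by $Cm\sum_{k\ge2}e^{-(k-1)s_0}$. Fix $s_0$ so large that this is at most $m/2$. Then $m\le2\|P\|_\infty$, and termwise differentiation gives $|P'(s)|\le C\|P\|_\infty$ for $s\ge s_0+1$.

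The span of the $B_{\alpha_i}$ is therefore not dense in $C_0[0,\infty)$. By the first part, the span of all $B_\alpha$ is dense. So some $A_\alpha$ cannot be approximated. ∎

For proper combinations the answer is different.

**Theorem 5.** *Let $A\in\mathcal A$. Then $A\in\mathcal P$ if and only if $Z_A/\eta$ is holomorphic in $\sigma>0$. Equivalently, $Z_A$ vanishes at every $\rho_k$ $(k\ne0)$ and at every nontrivial zero of $\zeta$, to at least the order of that zero.*

*Proof.* For a proper combination, Lemma 1 gives $Z_A(z)=\eta(z)\sum\theta_i\alpha_i^z$. Vanishing to a given order is preserved under locally uniform limits, so the condition is necessary.

Conversely, suppose that the condition holds, so that Lemma 3(b) applies. By (9) and (11), $U$ is formally the transform of a solution $v$ of $Kv=-b'$. We smooth this solution, approximate it by exponential sums, and remove the resulting violation of (1) by adding Gumbel terms of small total weight.

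Fix $\xi\in(0,1/2)$. The constants $C$ below may depend on $A$, but not on $\xi$, $\varepsilon$ or $\delta$.

*Step 1: smoothing.* Let $\varphi$ be a fixed smooth probability density supported in $(1,2)$. For $0<\varepsilon<1$ put
$$b^\varepsilon(s)=\int b(e^{\varepsilon r}s)\varphi(r)\,dr,\qquad g^\varepsilon=-(b^\varepsilon)',\qquad\varphi_\varepsilon(z)=\int e^{-\varepsilon rz}\varphi(r)\,dr.$$
The function $b^\varepsilon$ is smooth on $(0,\infty)$. Since $e^{\varepsilon r}>1$, we have $b^\varepsilon\le b$, and $e^sb^\varepsilon(s)$ is nonincreasing. Moreover, $b^\varepsilon\to b$ in $L^1$ as $\varepsilon\to0$, and $(g^\varepsilon)^*=\varphi_\varepsilon W$.

Integration by parts in $\varphi_\varepsilon$ and $\varphi_\varepsilon'$ gives, for $\sigma\ge-1/8$ and every $N$,
$$|\varphi_\varepsilon(z)|\le\frac{C_Ne^{-\varepsilon\sigma}}{(1+\varepsilon|\tau|)^N},\qquad|\varphi_\varepsilon(z+n)-\varphi_\varepsilon(z)|\le\frac{Cn\varepsilon}{(1+\varepsilon|\tau|)^2}.\tag{13}$$

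Define a smooth real function $v$ by $v^*=\varphi_\varepsilon U$. By Lemma 3(b), any line $\sigma\ge0$ can be used in the inversion formula. For fixed $\varepsilon$ and $j$,
$$\vartheta^jv(s)=o(1/s)\quad(s\to0),\qquad\vartheta^jv(s)=O(e^{-(1+\varepsilon)s})\quad(s\to\infty).\tag{14}$$
The first estimate is the Riemann–Lebesgue lemma on $\sigma=0$. For the second, take $\sigma=e^\varepsilon s$. Stirling's formula then bounds $\vartheta^jv(s)$ by a polynomial in $s$ times $\exp(-e^\varepsilon s)$.

By (9) and (11), $(Kv)^*=\varphi_\varepsilon W+\Delta$ for $\sigma\ge4$, where
$$\Delta(z)=\sum_{n\ge1}\frac{E_n(z)\big(\varphi_\varepsilon(z+n)-\varphi_\varepsilon(z)\big)U(z+n)}{(z+1)_n}.$$
The function $\Delta$ is holomorphic in $\sigma>-1$. By (13) and Lemma 3(b),
$$|\Delta(z)|\le C\varepsilon(1+\varepsilon|\tau|)^{-2}\Lambda(z)\qquad(\sigma\ge-1/8).$$
Invert on the line $\sigma=-1/8$ if $s\le2$, and on the line $\sigma=2s$ if $s>2$. Since
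$$\int\varepsilon(1+\varepsilon|\tau|)^{-2}(1+|\tau|)^{-1/4}d\tau\le C\varepsilon^{1/4},$$
Lemma 2(b) and Stirling's formula yield
$$|Kv(s)-g^\varepsilon(s)|\le C\varepsilon^{1/4}s^{-7/8}e^{-3s/2}\qquad(s>0).\tag{15}$$
Fix $\varepsilon$ so small that $C\varepsilon^{1/4}\le\xi$ in (15) and $\|b^\varepsilon-b\|_{L^1}\le\xi$. Put $a=1+\varepsilon/2$.

*Step 2: passage to a finite combination.* Let $\chi$ be smooth, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put $v_\delta(s)=\chi(s/\delta)v(s)$. Then $Kv_\delta=Kv$ on $[\delta,\infty)$. By (14), $\|v_\delta\|_{(a)}=o(1/\delta)$ as $\delta\to0$. Using Lemma 2(c), choose $\delta\le\xi$ with $|Kv_\delta|\le\xi/\delta$.

The function $v_\delta$ is a limit in $\|\cdot\|_{(a)}$ of linear combinations of $e^{-2s},e^{-3s},\ldots$. Indeed, by (14) we may first cut it off smoothly near infinity. As a function of $x=e^{-s}$, it is then $x^2$ times a smooth function on $[0,1]$, and the latter can be approximated in $C^7[0,1]$ by polynomials.

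By Lemma 2(c), there is therefore a finite linear combination $g$ of the functions $-b'_{1/q}$, $q=2,3,\ldots$, with $|g-Kv_\delta|\le\xi(a-1)e^{-as}$. Together with (15), this gives
$$g=g^\varepsilon1_{[\delta,\infty)}+\omega,\qquad|\omega|\le\xi h,\tag{16}$$
where
$$h(s)=\delta^{-1}1_{\{s<\delta\}}+s^{-7/8}e^{-3s/2}1_{\{s\ge\delta\}}+(a-1)e^{-as}.$$
Note that $Ih\le Ch$ and $\int(1+s)h(s)\,ds\le C$.

*Step 3: restoring convexity.* We have $g^\varepsilon-Ig^\varepsilon\ge0$, because $e^sb^\varepsilon(s)$ is nonincreasing. For $s<\delta$,
$$I\big(g^\varepsilon1_{[\delta,\infty)}\big)(s)=b^\varepsilon(\delta)\le1\le\xi/\delta.$$
Hence (16) implies $g-Ig\ge-C\xi h$ on $(0,\infty)$.

Give weight $\lambda_q=1$ to each of $q=1/\delta$, $q=3/2$ and $q=a$. Give weight $2^{-j/8}$ to $q=2^j$ for $1\le j\le1+\log_2(1/\delta)$, adding weights if values coincide. The total weight is bounded, and
$$h(s)\le C\sum_q\lambda_q(q-1)e^{-qs}.$$
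Here $q=1/\delta$ accounts for the first term of $h$, and $q=a$ for the third. For the second term, use $q=3/2$ if $s>1$, and the power of two in $(1/s,2/s]$ if $\delta\le s\le1$.

By (5), for a suitable constant $C$ the function
$$\bar b=Ig+C\xi\sum_q\lambda_qb_{1/q}$$
satisfies $-\bar b'-\bar b\ge0$. So $e^s\bar b(s)$ is nonincreasing. It tends to zero, because only parameters $q>1$ occur, and is therefore nonnegative.

By (16), $Ig(s)=b^\varepsilon(\max(s,\delta))+I\omega(s)$. Consequently
$$\bar b(0)\le b(0)+C\xi,\qquad\|\bar b-b\|_{L^1}\le C\xi,$$
and so $2\bar b(0)-\int\bar b\le1+C\xi$. Thus $\bar b/(1+C\xi)$ satisfies (1). It is a finite linear combination of functions $b_\alpha$. Since $b_0=0$, the weight of $A_0$ can be chosen to make the weights sum to one. We obtain a proper combination within uniform distance $C\xi$ of $A$. ∎

The transform also describes the closed convex hull of the Gumbel family, which consists of the mixtures $\int A_\alpha\,d\mu(\alpha)$.

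**Corollary 6.** *Let $A\in\mathcal A$ and let $\mu$ be a probability measure on $[0,1]$. Then $A=\int A_\alpha\,d\mu(\alpha)$ if and only if*
$$Z_A(n)/\eta(n)=\int\alpha^n\,d\mu(\alpha)\qquad(n=1,2,\ldots).$$
*In particular, the mixing measure is identifiable.*

*Proof.* Necessity follows from Lemma 1. Conversely, by (11) the values $U(n)$, $n\ge1$, determine the values $W(n)$, $n\ge1$, and hence all moments of $b$. These determine $b$, since $0\le b\le e^{-s}$. The last assertion holds because a probability measure on $[0,1]$ is determined by its moments. ∎

Weak limits of absolutely continuous measures can in general be singular. Here the zeros $\rho_k$ prevent this away from three points.

**Corollary 7.** *If $A\in\mathcal P$, then its spectral measure is absolutely continuous on $(0,1)\setminus\{1/2\}$. The set $\mathcal P$ is nowhere dense in $\mathcal A$.*

*Proof.* Since $Z_A(\rho_k)=0$, Lemmas 3(a) and 2(b) give $W(\rho_k)=RU(\rho_k)=O(|k|^{-3/4})$. On the other hand,
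$$W(\rho_k)=\int_{(0,\infty)}e^{2\pi ik\log_2s}\,s\,(-db(s)).$$
The image of the positive measure $s\,(-db(s))$ under $s\mapsto\log_2s\bmod1$ thus has square summable Fourier coefficients, and so has a density. This map sends Lebesgue null sets to null sets. Hence $-db$ is absolutely continuous on $(0,\infty)$. The first claim follows from (2) and symmetry.

For the second claim, note that $\mathcal P$ is closed. Mixing any spectral measure with an arbitrarily small proportion of $\delta_{1/3}+\delta_{2/3}$ leads outside $\mathcal P$. ∎

For the estimator of section 3.1, consistency and properness can therefore be incompatible.

**Corollary 8.** *Let $A\in\mathcal A$, and suppose that $\widehat A_n\to A$ in $L^2(M)$ in probability. Let $\alpha_1,\alpha_2,\ldots\in(0,1]$ be distinct with $\sum\alpha_i=\infty$, and use the first $p_n\to\infty$ of them as a basis. Then $\widetilde A_n\to A$ in $L^2(M)$ in probability.*

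*If $Z_A/\eta$ has a pole in $\sigma>0$, then the probability that $\widetilde A_n$ is a dependence function tends to zero. In this case no estimator with values in the proper Gumbel combinations is consistent for $A$.*

*Proof.* Orthogonal projection is a contraction. So $\|\widetilde A_n-A\|_{L^2(M)}$ is at most $\|\widehat A_n-A\|_{L^2(M)}$ plus the distance from $A$ to the affine hull of the basis. The latter tends to zero by Theorem 4.

If there is a pole, then $A\notin\mathcal P$ by Theorem 5. The set $\mathcal P$ is compact in the uniform norm and $M$ has full support. Hence $A$ has positive distance from $\mathcal P$ in $L^2(M)$, which proves both remaining claims. ∎

## 5 Examples

### 5.1 Models inside and outside $\mathcal P$

Let $0<\alpha<\beta<1$. By (1) and (5), the combination $(1+\kappa)A_\beta-\kappa A_\alpha$ is proper for small $\kappa>0$. By Corollary 6 it is not a mixture, since moments also determine signed measures on $[0,1]$. Thus $\mathcal P$ is strictly larger than the closed convex hull.

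The spectral measure $\delta_{1/3}+\delta_{2/3}$, used in [2] to illustrate non-identifiability, is excluded by Corollary 7.

Smooth models are excluded as well. The Hüsler–Reiss model with parameter $\lambda>0$ has $b(s)=e^{-s}\Phi(\lambda/2-s/\lambda)$, where $\Phi$ is the standard normal distribution function. For $\rho=\rho_1$, substitution in (8) gives
$$\lambda^{-\rho}Z_A(\rho)=\int_0^\infty y^{\rho-1}\sum_{n\ge0}\frac{a_n(\rho)(\lambda y)^n}{\Gamma(\rho+n)}\,e^{-\lambda y}\,\Phi(\lambda/2-y)\,dy.$$
By Lemma 1 and the Gaussian decay, the right side is entire in $\lambda$. Its value at $\lambda=0$ is
$$\frac{2^{\rho/2}\,\Gamma((\rho+1)/2)}{2\sqrt\pi\,\Gamma(\rho+1)}\ne0.$$
So the Hüsler–Reiss model lies outside $\mathcal P$ for all $\lambda>0$, with at most finitely many exceptions in each bounded interval.

### 5.2 No conjugate pair of zeros of $\zeta$ can be omitted

Let $\rho$ be a nontrivial zero of $\zeta$. We construct $A\in\mathcal A$ such that the only poles of $Z_A/\eta$ in $\sigma>0$ are $\rho$ and $\bar\rho$.

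Choose $\beta\in(\operatorname{Re}\rho,1)$. With $\chi$ as in the proof of Theorem 5, put $v(s)=(1-\chi(s))\operatorname{Re}s^{-\rho-1}$. Then $v^*$ is meromorphic, and its only poles are simple poles at $\rho$ and $\bar\rho$. It decreases faster than any power of $|\tau|$, uniformly in $\sigma\ge-1$.

Since $\eta(\rho)=\eta(\bar\rho)=0$, the function $\eta v^*+Rv^*$ is holomorphic in $\sigma>\operatorname{Re}\rho-1$. By Lemma 2(a), we may invert (9) on the line $\sigma=\beta-1$. This gives $|Kv(s)|\le Cs^{-\beta}$. Also $Kv=0$ on $[1,\infty)$.

Let $\mu$ be the probability measure with mass $1/2$ at zero and density proportional to $\alpha^{-\beta}$ on $(0,1)$, and put $b^\mu=\int b_\alpha\,d\mu$. Integrating (5) over $s/4\le\alpha\le s/2$ shows that $-(b^\mu)'-b^\mu\ge cs^{-\beta}$ on $(0,1]$. Moreover, $2b^\mu(0)-\int b^\mu=1/2$.

Hence $b=b^\mu+\kappa IKv$ satisfies (1) for small $\kappa>0$. By the uniqueness in Lemma 3(a),
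$$\frac{Z_A(z)}{\eta(z)}=\int\alpha^z\,d\mu(\alpha)+\kappa\frac{v^*(z)}{\Gamma(z+1)},$$
which has the required poles.

### 5.3 A basis without this obstruction

Proper combinations of Hüsler–Reiss dependence functions are dense in $\mathcal A$. To see this, use the coordinate $s=\log((1-w)/w)$. The Hüsler–Reiss spectral density is then proportional to $\cosh(s/2)\exp(-s^2/(2\lambda^2))$. For a real polynomial $Q\ne0$, the function
$$\cosh(s/2)\,e^{-s^2}Q(e^{-s^2})^2$$
is nonnegative and is a linear combination of such densities. Normalized to mass $2$, it defines a proper combination.

Any even, continuous, compactly supported density has the same form with a continuous function on $[0,1]$ in place of $Q$. By the Weierstrass theorem, it is an $L^1$ limit of the functions above. Such densities of mass $2$ are weakly dense among symmetric spectral measures, which proves the claim.

## 6 Final remarks

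Density of the affine hull does not by itself justify a basis for copula estimation. The Gumbel and Hüsler–Reiss families both generate all symmetric dependence functions, but only the second does so through valid copulas. In geometric terms, Theorem 5 describes the normalized norms on the plane that are limits of norms of the form $\sum\theta_i\|\cdot\|_{q_i}$.

The results are qualitative. We have not determined the rate of approximation in Theorem 4, nor the distance from $\mathcal P$ to a given smooth model, which may be small. It is also open which subsets of Gumbel parameters suffice to generate $\mathcal P$, and whether adding the Galambos family to the basis removes the obstruction.

## References

1. J. M. Almira, Müntz type theorems I. *Surv. Approx. Theory* 3 (2007), 152–194.
2. J. Beran and G. Mainik, On estimating extremal dependence structures by parametric spectral measures. arXiv:1301.6376 (2013).
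3. A. Beurling, A closure problem related to the Riemann zeta-function. *Proc. Natl. Acad. Sci. USA* 41 (1955), 312–314.
4. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
5. S. Engelke, Z. Kabluchko and M. Schlather, Maxima of independent, non-identically distributed Gaussian vectors. *Bernoulli* 21 (2015), 38–61.
6. A.-L. Fougères, C. Mercadier and J. P. Nolan, Dense classes of multivariate extreme value distributions. *J. Multivariate Anal.* 116 (2013), 109–129.
7. C. Genest and L.-P. Rivest, A characterization of Gumbel's family of extreme value distributions. *Statist. Probab. Lett.* 8 (1989), 207–211.
8. G. Gudendorf and J. Segers, Nonparametric estimation of multivariate extreme-value copulas. *J. Statist. Plann. Inference* 142 (2012), 3073–3085.
9. S. Guillotte and F. Perron, Polynomial Pickands functions. *Bernoulli* 22 (2016), 213–241.
10. G. Kuperberg, Norms as a function of $p$ are linearly independent in finite dimensions. arXiv:1102.5026 (2011).
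11. B. Nyman, *On the One-Dimensional Translation Group and Semi-Group in Certain Function Spaces*. Thesis, Uppsala, 1950.
12. R. Salem, Sur une proposition équivalente à l'hypothèse de Riemann. *C. R. Acad. Sci. Paris* 236 (1953), 1127–1128.
13. E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press, 1986.
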